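# RELAX A LITTLE LESS: EXACT SUBSET SELECTION BY CONVEX PROGRAMMING FOR MOST THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp proved that $\ell_1$ relaxation finds the large coefficients in the solution of a subset selection problem when that solution has at most $m\le\frac13\mu^{-1}$ atoms, where $\mu$ is the coherence. Under the same hypothesis, we show that a semidefinite relaxation finds the *entire solution exactly*. This holds for every input signal and for all thresholds outside a set of logarithmic measure $O(m\mu)$. At the remaining thresholds, our method retains Tropp's guarantee. For most thresholds, we also extend that guarantee from about $d^{1/2}$ atoms to about $(d/\log N)^{3/4}$ atoms, for typical dictionaries of $N$ atoms in dimension $d$. Both bounds on the exceptional set are sharp up to absolute constants.

## 1. Introduction

Subset selection approximates a signal with a few elementary signals, each of which must improve the fit by a prescribed threshold. The main theorem of [Tro04] says that $\ell_1$ relaxation nearly solves this problem for an arbitrary input. It leaves two things to be desired.

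1. The answer is incomplete. Optimal terms whose coefficients lie near the threshold may be lost, and the other coefficients are biased.
2. The solution must be very short. Over a redundant dictionary in dimension $d$, the hypothesis admits only about $\sqrt d$ terms.

This paper addresses both points without any assumption on the signal beyond the length of the solution.

⋆ ⋆ ⋆ ⋆ ⋆

Later work has obtained exact solutions by assuming that the coefficients keep away from the threshold, or that the data are random. We show that the necessary separation is almost always present. As the threshold varies, the length of the optimal approximation changes monotonically, so it can change quickly only on a small set. Wherever it changes slowly, the $j$-th closest coefficient keeps a distance proportional to $j$ from the threshold. This graded separation is enough to make a convex program exact.

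Section 2 states the results and compares them with the literature. Section 3 constructs the exceptional set, and Section 4 contains the fundamental lemmata. Sections 5 and 6 prove the two positive results. Section 7 proves that they are sharp, and Section 8 lists some open questions.

## 2. Subset Selection and Two Relaxations

### 2.1. The Dictionary

The *atoms* are the unit-norm columns of a complex $d\times N$ matrix $\Phi$. Put $A=\Phi^*\Phi-I$. The number $\mu>0$ denotes an upper bound on the *coherence* $\max|A_{ij}|$. The *restricted isometry constant* $\delta_j$ is the largest spectral norm of a principal submatrix of $A$ of order at most $j$. Thus $\delta_2$ is the coherence, and $\delta_j\le(j-1)\mu$.

### 2.2. The Subset Selection Problem

Given a signal $s$ and a threshold $\tau>0$, we wish to minimize
$$Q_\tau(c)=\|s-\Phi c\|_2^2+\tau^2\|c\|_0. \tag{2.1}$$
The $\ell_1$ relaxation is
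$$\min_b\ \tfrac12\|s-\Phi b\|_2^2+\gamma\|b\|_1. \tag{2.2}$$

Fix an integer $m\ge1$. Call $\tau$ *admissible* if (2.1) has a solution with at most $m$ atoms. The symbol $c_{\rm opt}$ denotes an arbitrary solution of this kind. When $(2m-1)\mu<1$, define
$$\theta=\frac{m\mu}{1-(m-1)\mu}<1,\qquad \beta=\log\frac1{1-\theta}.$$

The following is Corollary 5.3 of [Tro04], expressed in terms of the coherence.

**Theorem 2.1 (Tropp).** *Suppose that $(2m-1)\mu<1$ and that $\tau$ is admissible. The unique solution $b_\star$ of (2.2) with $\gamma=\tau/(1-\theta)$ satisfies*
$$\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt}),\qquad \|b_\star-c_{\rm opt}\|_\infty\le\frac{\tau}{1-(2m-1)\mu}. \tag{2.3}$$

For $m\mu\le\frac13$, the error is at most $3\tau$.

Since $\tau$ is a scale parameter, we measure a set $E$ of thresholds by its *logarithmic measure* $|E|_{\log}=\int_E d\tau/\tau$.

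### 2.3. A Tighter Relaxation

Introduce an indicator variable $z_i$ for each atom, and put
$$Q(c,z)=\|s-\Phi c\|_2^2+\tau^2\sum_i z_i .$$
Consider linear functionals $L$ on the complex polynomials of degree at most four in the real variables $z_i$, $\operatorname{Re}c_i$, $\operatorname{Im}c_i$. Call $L$ *feasible* if it is real on real polynomials, $L(1)=1$, and the following conditions hold.

- **(R1)** $L(f\,z_i(1-z_i))=L(f\,(1-z_i)c_i)=0$ when $\deg f\le2$.
- **(R2)** $L(|f|^2)\ge0$ when $\deg f\le2$.
- **(R3)** $L((m-\sum_i z_i)|f|^2)\ge0$ when $\deg f\le1$.
- **(R4)** $L(y_1y_2y_3)\ge0$ when each factor is some $z_i$ or $1-z_i$.

Evaluation at an $m$-sparse vector and the indicator of its support is feasible. Our relaxation is
$$\min\ L(Q)\quad\text{over feasible }L. \tag{2.4}$$
This is a semidefinite program of polynomial size. It is the second level of Lasserre's hierarchy [Las01], with the cubic inequalities of Sherali and Adams [SA90] added. We call the vector $(L(c_i))_i$ the *mean* of $L$.

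The full method, specified in Section 5.1, solves (2.4), tests the mean, and resorts to (2.2) if the test fails.

**Theorem A.** *Suppose that $(2m-1)\mu<1$. For every signal there is a set $E$ with $|E|_{\log}\le27\beta$ such that the output $b_\star$ of this method has the following properties.*

- *At every admissible $\tau$, it satisfies (2.3).*
- *At every admissible $\tau\notin E$, it is the unique solution of (2.1). It is also the mean of every minimizer of (2.4).*

*If $m\mu\le\frac13$, then $|E|_{\log}\le57\,m\mu$.*

The bound covers all scales at once. In particular, if $\log\tau$ is uniform on a unit interval of admissible thresholds, the answer is exact with probability at least $1-27\beta$, whatever the signal. Corollary 5.2 gives a deterministic version.

### 2.4. Larger Supports

When $N\ge2d$, the coherence is at least $(2d)^{-1/2}$, so Theorem 2.1 needs $m=O(\sqrt d)$. Our second result passes this barrier.

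**Theorem B.** *Suppose that $\delta_j\le\nu\sqrt j$ for $j\le3m$ and that $m\le\nu^{-3/2}/300$. For every signal there is a set $E$ with $|E|_{\log}\le900\,m\nu^{3/2}$ that has the following property. At each admissible $\tau\notin E$, the relaxation (2.2), followed by $O(\log 2m)$ thresholding steps, yields a vector $b_\star$ such that*

- $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$*; and*
- $\|b_\star-c_{\rm opt}\|_\infty\le3\tau$.

A matrix of independent signs $\pm d^{-1/2}$ satisfies the hypothesis on $\delta_j$ with high probability, with $\nu=C\sqrt{(\log N)/d}$. This follows from [FR13, Theorem 9.2] and a union bound. For such dictionaries, the exceptional measure tends to zero whenever $m=o((d/\log N)^{3/4})$.

### 2.5. Sharpness

Section 7 proves precise versions of the following statements.

**Theorem C.**

- *The bound $27\beta$ cannot be replaced by anything below $\beta/2$, for any $m$ and $\mu$.*
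- *Finding any solution of (2.1) is NP-hard throughout an interval of admissible thresholds with logarithmic measure at least $m\mu/10$.*
- *The $\ell_1$ relaxation can miss the optimal support, for every choice of $\gamma$, on a set of logarithmic measure at least $m^2\mu/16$.*
- *No method improves the order $m\nu^{3/2}$ in Theorem B.*

### 2.6. A Brief History

Huo and Ni [HN07] give conditions under which (2.1) and (2.2) select the same atoms. Semidefinite relaxations of subset selection were developed in [PWE15, DCL15]. Certificates of exactness, with consequences for Gaussian models, appear in [PWE15, Don16]. Del Pia and Zhou [DZ22] treat integer coefficients, and Bertsimas and Johnson [BJ23] apply sums of squares to a related problem.

The closest deterministic results known to us are Dong's certificate [Don16] and the theorem of Carlsson, Gerosa and Olsson [CGO20]. The latter certifies global optimality under conditions that include a fixed window around $\tau$ containing no entry of the proxy vector $u$ of Section 4. These conditions must be assumed or checked for each instance. Here a graded condition is *proved* for every signal, outside a set of thresholds of optimal size.

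Exact methods for graph-structured or banded Gram matrices are known under margin or probabilistic assumptions [BFGK26, FG26]. The principle that perturbation destroys near-ties is familiar from smoothed analysis [BV06]. We perturb only the scalar $\tau$.

Uniform error bounds for (2.2) were developed further in [Lou08, YZ10]. Chen, Li, Tian and Zhu [CLTZ26] show that a Gaussian dictionary needs $d\gtrsim m^2$ to recover every $m$-sparse $c$ from $\Phi c+r$ with uniform error $O(\|\Phi^*r\|_\infty)$. Theorem B escapes this obstruction because it uses the global optimality of $c_{\rm opt}$ and excludes some thresholds.

## 3. Knots and Crowded Thresholds

Fix the signal. For $j=0,1,2,\dots$, let $V(j)$ be the least squared error attainable with at most $j$ atoms. Let $\widehat V$ be the greatest convex minorant of this sequence. It is bounded and convex, hence nonincreasing. Define the *knots* $\sigma_1\ge\sigma_2\ge\dots\ge0$ by
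$$\sigma_j^2=\widehat V(j-1)-\widehat V(j).$$
These are the familiar breakpoints of the $\ell_0$ solution path [SIDB15], counted with multiplicity.

Suppose that a solution of (2.1) has $n$ atoms and residual $r$. Optimality gives $V(j)\ge\|r\|_2^2-\tau^2(j-n)$, with equality at $j=n$. The same is therefore true of $\widehat V$. With the convention $\sigma_0=\infty$, we obtain
$$\widehat V(n)=\|r\|_2^2,\qquad \sigma_n\ge\tau\ge\sigma_{n+1}. \tag{3.1}$$

Let $\varepsilon>0$. Call $\tau$ *$\varepsilon$-crowded* if, for some integer $l\ge1$, either

- $[\tau,\tau e^{\varepsilon l}]$ contains at least $l$ of $\sigma_1,\dots,\sigma_m$; or
- $[\tau e^{-\varepsilon l},\tau]$ contains at least $l$ of $\sigma_1,\dots,\sigma_{2m}$.

The next result is a discrete form of F. Riesz's rising sun lemma.

**Proposition 3.1.** *The logarithms of the $\varepsilon$-crowded thresholds are covered by closed intervals of lengths $\varepsilon l_1,\varepsilon l_2,\dots$, where the $l_k$ are positive integers with sum at most $3m$. In particular, these thresholds have logarithmic measure at most $3\varepsilon m$.*

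*Proof.* Given $M$ real points, consider the set of $t$ for which some interval $[t,t+\varepsilon l]$ contains at least $l\ge1$ of them. This set is compact. If it is nonempty, take its least element $t$ and a corresponding interval. Elements beyond that interval depend only on the points beyond it, of which there are at most $M-l$. Induction yields a cover with $\sum l_k\le M$.

Apply this fact to the logarithms of the nonzero knots among the first $m$. Apply its mirror image to those among the first $2m$. □

## 4. Fundamental Lemmata

Let $\tau$ be admissible. In this section and in the proofs of Theorems 5.1 and 6.1, we rescale the signal so that $\tau=1$. Put
$$\Lambda=\operatorname{supp}(c_{\rm opt}),\qquad n=|\Lambda|,\qquad r=s-\Phi c_{\rm opt},\qquad u=c_{\rm opt}+\Phi^*r .$$
The vector $\Phi^*r$ vanishes on $\Lambda$, so the *proxy* $u$ agrees with $c_{\rm opt}$ there. Deleting or inserting one atom cannot improve (2.1). Hence $|u_i|\ge1$ on $\Lambda$ and $|u_i|\le1$ off $\Lambda$, as in [Tro04, Proposition 5.1]. Define the *gaps* $g_i=\big||u_i|^2-1\big|$.

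### 4.1. The Gap Lemma

Deleting or inserting many atoms at once gives much more information.

**Lemma 4.1 (Gap Lemma).** *Suppose that the threshold is not $\varepsilon$-crowded, and let $|J|=j$ with $1\le j\le m$. Then*
$$\frac1j\sum_{i\in J}|u_i|^2\ge\frac{e^{\varepsilon j}}{1+\delta_j}\quad\text{if }J\subset\Lambda,\qquad\qquad \frac1j\sum_{i\in J}|u_i|^2\le\frac{1+\delta_j}{1+\varepsilon j}\quad\text{if }J\cap\Lambda=\emptyset.$$

*Proof.* By (3.1) and the definition of crowding, $\sigma_{n+1-l}>e^{\varepsilon l}$ for $1\le l\le n$, and $\sigma_{n+l}<e^{-\varepsilon l}$ for $1\le l\le m$.

Suppose that $J\subset\Lambda$. Zeroing the coefficients in $J$ raises the squared error by $\|\Phi u_J\|_2^2$. Therefore
$$(1+\delta_j)\|u_J\|_2^2\ \ge\ \widehat V(n-j)-\widehat V(n)\ \ge\ \sum_{l=1}^j e^{2\varepsilon l}\ \ge\ je^{\varepsilon j}.$$
The last step is the arithmetic–geometric mean inequality.

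Suppose that $J\cap\Lambda=\emptyset$. Adding $u_J/(1+\delta_j)$ to $c_{\rm opt}$ lowers the squared error by at least $\|u_J\|_2^2/(1+\delta_j)$. Therefore
$$\frac{\|u_J\|_2^2}{1+\delta_j}\ \le\ \widehat V(n)-\widehat V(n+j)\ \le\ \sum_{l=1}^j e^{-2\varepsilon l}\ \le\ \int_0^j\frac{dt}{(1+\varepsilon t)^2}=\frac j{1+\varepsilon j}.\qquad\square$$

### 4.2. The Excess Cost

For a competitor $(c,z)$, define
$$x_i=\begin{cases}1-z_i,&i\in\Lambda,\\ z_i,&i\notin\Lambda,\end{cases}\qquad w_i=\begin{cases}-u_ix_i,&i\in\Lambda,\\ u_ix_i,&i\notin\Lambda,\end{cases}\qquad e_i=c_i-u_iz_i .$$
The variable $x_i$ records a disagreement with the optimal support. The error $h=c-c_{\rm opt}$ equals $e+w$.

The relations $z_i(1-z_i)=(1-z_i)c_i=0$ imply that $z_ie_i=e_i$ and that $|c_i-u_i|^2=|e_i|^2+(1-z_i)|u_i|^2$. Modulo these relations,
$$D:=\|e\|_2^2+\sum_i g_ix_i=\|c-u\|_2^2-\|c_{\rm opt}-u\|_2^2+\sum_i z_i-n. \tag{4.1}$$
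The difference of squared norms on the right equals $\|h\|_2^2-2\operatorname{Re}h^*\Phi^*r$. Expanding $\|r-\Phi h\|_2^2$ now gives
$$Q(c,z)-Q_1(c_{\rm opt})=D+h^*Ah. \tag{4.2}$$
By (R1), these identities survive the application of a feasible $L$.

### 4.3. Removing the Continuous Variables

For a feasible $L$, write
$$p_i=L(x_i),\qquad Z=\sum_i|u_i|x_i,\qquad \alpha=1-(m-1)\mu,\qquad \lambda=\mu/\alpha=\theta/m .$$
Conditions (R1), (R3) and (R4) give
$$0\le L(x_ix_j)\le\min(p_i,p_j),\qquad \sum_{i\notin\Lambda}L(x_ix_j)\le mp_j. \tag{4.3}$$

**Lemma 4.2.** *Suppose that $(2m-1)\mu<1$. Every feasible $L$ satisfies*
$$L(Q)-Q_1(c_{\rm opt})\ \ge\ \sum_i(g_i+\mu|u_i|^2)\,p_i-(1+\mu)\lambda\,L(Z^2).$$
*If every $p_i$ vanishes and $L(Q)=Q_1(c_{\rm opt})$, then the mean of $L$ is $c_{\rm opt}$.*

*Proof.* We estimate the three parts of $(e+w)^*A(e+w)$. Condition (R2) supplies the Cauchy–Schwarz inequality for polynomials of degree two.

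First, by (R1),
$$|L(\bar e_ie_j)|=|L(\overline{z_je_i}\cdot z_ie_j)|\le\tfrac12L(z_j|e_i|^2)+\tfrac12L(z_i|e_j|^2).$$
Sum over $i\ne j$, and apply (R3) and $z_ie_i=e_i$. The result is
$$L(\|e\|_2^2+e^*Ae)\ge\alpha L(\|e\|_2^2). \tag{4.4}$$

Second,
$$2|L(\bar e_i(Aw)_i)|=2|L(\bar e_i\cdot z_i(Aw)_i)|\le\alpha L(|e_i|^2)+\alpha^{-1}L(z_i|(Aw)_i|^2).$$
Each number $L(z_ix_jx_k)$ is nonnegative by (R4), so $L(z_i|(Aw)_i|^2)\le\mu^2L(z_iZ^2)$. Sum over $i$ and apply (R3) to obtain
$$2|L(e^*Aw)|\le\alpha L(\|e\|_2^2)+\alpha^{-1}m\mu^2L(Z^2).$$

Third, (4.3) and the zero diagonal of $A$ give
$$L(w^*Aw)\ge\mu\sum_i|u_i|^2p_i-\mu L(Z^2).$$

Insert these estimates into (4.2), and note that $\mu+m\mu^2/\alpha=(1+\mu)\lambda$. This proves the inequality.

If every $p_i$ vanishes, then $L(|w_i|^2)=0$, so all terms involving $w$ vanish. By (4.4), the excess cost is at least $\alpha L(\|e\|_2^2)$. When the excess is zero, Cauchy–Schwarz gives $L(h_i)=0$ for every $i$. □

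## 5. Exact Subset Selection

### 5.1. Results

Assume throughout this section that $(2m-1)\mu<1$. Set
$$\varepsilon=\frac{9\beta}{m},\qquad \omega=\frac{\mu}{6+9\beta}.$$

**Theorem 5.1 (Exact Relaxation).** *Suppose that $\tau$ is admissible and not $\varepsilon$-crowded. Then*

- *every feasible $L$ satisfies $L(Q)\ge Q_\tau(c_{\rm opt})+\omega\tau^2\sum_iL(x_i)$;*
- *the minimum in (2.4) is attained, and every minimizer has mean $c_{\rm opt}$; and*
- *the problem (2.1) has no other solution.*

The first statement shows that a sufficiently accurate feasible solution of (2.4) already reveals the optimal support by rounding the numbers $L(z_i)$.

It also provides a test. Given an $m$-sparse vector $b$, define $x_i^b$ as we defined $x_i$, with $\operatorname{supp}(b)$ in place of $\Lambda$. Call $b$ *certified* if
$$L\Big(Q-\omega\tau^2\sum_ix_i^b\Big)\ge Q_\tau(b)\quad\text{for every feasible }L. \tag{5.1}$$
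Checking (5.1) is another semidefinite program.

**The method of Theorem A.** Solve (2.4). If this yields a minimizer whose mean is $m$-sparse and certified, return the mean. Otherwise, return the solution of (2.2) with $\gamma=\tau/(1-\theta)$.

The method never computes the knots. A short search over thresholds gives a statement with no exceptions.

**Corollary 5.2.** *For every signal and every admissible $\tau$, the method returns a certified exact solution at one of the thresholds $\tau e^{10\beta k/m}$, where $k=0,\dots,3m$.*

When $m\mu\le\frac13$, all these thresholds have the form $(1+O(m\mu))\,\tau$.

### 5.2. Proofs

*Proof of Theorem 5.1.* Write $a_i=|u_i|$. Split $Z=X+Y$, where $X$ contains the terms outside $\Lambda$ and $Y$ contains the terms inside. We shall use the inequalities $\mu\le\lambda\le\beta/m$.

List $\Lambda$ in order of decreasing $p_i$. Split $a_i=a_i'+a_i''$ into nonnegative parts so that every initial segment $J$ of this list satisfies
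$$\sum_{i\in J}a_i'=\min\Big(\sum_{i\in J}a_i,\ m\Big).$$
Let $Y=Y'+Y''$ be the corresponding splitting. By (R2), we have $2L(XY')\le L(X^2)+L(Y'^2)$. Since $a_i\le1$ outside $\Lambda$, (4.3) gives $L(XY'')\le mL(Y'')$. On $\Lambda$, we have $g_i+\mu a_i^2\ge(1+\mu)g_i$. Lemma 4.2 therefore yields
$$L(Q)-Q_1(c_{\rm opt})\ge F_{\rm out}+(1+\mu)F_{\rm in}, \tag{5.2}$$
where
$$F_{\rm out}=\sum_{i\notin\Lambda}g_ip_i-2(1+\mu)\lambda L(X^2),\qquad F_{\rm in}=\sum_{i\in\Lambda}g_ip_i-\lambda L(Y^2+Y'^2+2mY'').$$

*The atoms outside $\Lambda$.* Number these atoms so that $a_1\ge a_2\ge\cdots$, and put $P_k=a_1^2+\dots+a_k^2$. Fix $j$, and let $k=\min(j,m)$. By (4.3), the numbers $L(x_ix_j)$ lie in $[0,p_j]$ and sum to at most $mp_j$. Hence
$$a_j\sum_{i\le j}a_iL(x_ix_j)\le p_j\,a_j\sum_{i\le k}a_i\le p_jP_k.$$
Consequently $L(X^2)\le2\sum_jP_{\min(j,m)}\,p_j$.

We also have $g_j\ge1-P_k/k$. By the Gap Lemma, the coefficient of $p_j$ in the resulting lower bound for $F_{\rm out}$ is at least
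$$1-\frac{P_k}{k}\big(1+4(1+\mu)\lambda k\big)\ \ge\ 1-\frac{(1+(k-1)\mu)(1+4(1+\mu)\lambda k)}{1+\varepsilon k}.$$
Now $(1+\mu)(1+(k-1)\mu)\le1+(2m-1)\mu<2$. So the last numerator is at most $1+(k-1)\mu+8\lambda k\le1+\varepsilon k-\mu$. We conclude that
$$F_{\rm out}\ge\frac{\mu}{1+9\beta}\sum_{i\notin\Lambda}p_i. \tag{5.3}$$

*The atoms inside $\Lambda$.* For $t\in[0,1]$, the set $J_t=\{i\in\Lambda:p_i>t\}$ is an initial segment of our list. Suppressing $t$, write
$$j=|J_t|,\qquad y=\sum_{i\in J_t}a_i,\qquad R=\sum_{i\in J_t}a_i^2 .$$
The first part of (4.3) gives
$$L(Y^2)\le\int_0^1y^2\,dt,\qquad L(Y'^2)\le\int_0^1\min(y,m)^2\,dt,$$
and linearity gives $L(Y'')=\int_0^1(y-m)_+\,dt$. Since $\min(y,m)^2+2m(y-m)_+\le\min(y^2,2my)$,
$$F_{\rm in}\ge\int_0^1\Big[R-j-\lambda y^2-\lambda\min(y^2,2my)\Big]dt. \tag{5.4}$$

The integrand vanishes if $j=0$. Otherwise, put $\xi=\beta j/m$, so that $\xi\ge\mu$. The Gap Lemma gives $R\ge je^{(\varepsilon-\mu)j}\ge je^{8\xi}$. Bernoulli's inequality gives $\theta j/m\le1-(1-\theta)^{j/m}=1-e^{-\xi}$. Together with $y^2\le jR$, these facts imply
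$$\lambda y^2\le(1-e^{-\xi})R\le\xi R,\qquad 2\lambda my\le2\sqrt{jR}\le2e^{-4\xi}R .$$
So the integrand in (5.4) is at least
$$R\,\big[e^{-\xi}-e^{-8\xi}-\min(\xi,2e^{-4\xi})\big].$$

There are two cases.

- On $[0,\frac12]$, the function $e^{-\xi}-e^{-8\xi}$ is concave, vanishes at $0$, and exceeds $\frac7{12}$ at $\frac12$. There the bracket is at least $\xi/6\ge\mu/6$.
- For $\xi\ge\frac12$, the bracket is at least $e^{-\xi}(1-e^{-7/2}-2e^{-3/2})\ge\frac12e^{-\xi}$. There the integrand is at least $\frac12je^{7\xi}$.

In both cases the integrand is at least $\mu j/6$. Therefore
$$F_{\rm in}\ge\frac\mu6\sum_{i\in\Lambda}p_i. \tag{5.5}$$

Inequalities (5.2), (5.3) and (5.5) prove the first claim. Evaluation at $c_{\rm opt}$ is feasible, so it is a minimizer. Every minimizer has all $p_i=0$, and Lemma 4.2 identifies its mean.

Finally, an uncrowded threshold has $\sigma_n>\tau>\sigma_{n+1}$. By (3.1), every solution of (2.1) then has exactly $n$ atoms. Evaluation at such a solution minimizes (2.4), so the solution equals $c_{\rm opt}$. □

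*Proof of Theorem A.* Let $E$ be the set of $\varepsilon$-crowded thresholds. Proposition 3.1 gives $|E|_{\log}\le27\beta$. Outside $E$, Theorem 5.1 shows that the mean is $c_{\rm opt}$ and is certified.

Now let $\tau$ be any admissible threshold. If $b$ is certified, apply (5.1) to evaluation at $c_{\rm opt}$. It follows that $b$ is optimal and has the same support as $c_{\rm opt}$. These atoms are linearly independent, so $b=c_{\rm opt}$. If the method certifies nothing, Theorem 2.1 applies.

When $m\mu\le\frac13$, we have $\theta\le\frac32m\mu\le\frac12$. Then $\beta\le2\theta\log2$ by convexity, which gives $27\beta\le57\,m\mu$. □

*Proof of Corollary 5.2.* By (3.1), thresholds above an admissible threshold are admissible. The logarithms of the listed thresholds are more than $\varepsilon$ apart, so an interval of length $\varepsilon l$ contains at most $l$ of them. By Proposition 3.1, at most $3m$ of them are crowded. □

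## 6. Beyond the Square-Root Barrier

### 6.1. Results

We refine the solution of (2.2) with a form of the iterative hard thresholding of Blumensath and Davies [BD09]. For a vector $b$, put $v(b)=b+\Phi^*(s-\Phi b)$. Choose $\eta\in(0,1]$, and proceed as follows.

1. Solve (2.2) with $\gamma=2\tau$. Let $b$ retain the $m$ largest entries of the solution.
2. Repeat $\lceil\log_2(300m/\eta^2)\rceil$ times: among the $m$ largest entries of $v(b)$, keep those whose magnitude exceeds $\tau$, and call the result $b$.
3. Let $b_\star$ retain the entries of $v(b)$ whose magnitude exceeds $(1+\eta)\tau$.

**Theorem 6.1.** *Suppose that $\delta_j\le\nu\sqrt j$ for $j\le3m$. Put $\varepsilon=300\,\nu^{3/2}\eta^{-1/2}$, and assume that $\varepsilon m\le1$. If $\tau$ is admissible and not $\varepsilon$-crowded, then*

- $\operatorname{supp}(b_\star)\subset\operatorname{supp}(c_{\rm opt})$*;*
- *every selected coefficient is correct to within $\eta\tau$; and*
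- *every optimal coefficient of magnitude greater than $(1+2\eta)\tau$ is selected.*

Theorem B follows by taking $\eta=1$ and applying Proposition 3.1.

### 6.2. Proofs

The hypotheses imply $\nu^{1/2}\le0.15$ and $3m\nu^2\le0.0015$. Hence $\delta_{3m}\le\frac1{16}$. Put
$$k_0=(100\nu/\varepsilon)^2=\frac{\eta}{9\nu}.$$
Let $D(b)$ denote (4.1), evaluated at $b$ and the indicator of its support.

**Lemma 6.2.** *Under the hypotheses of Theorem 6.1, suppose that $b$ is $m$-sparse, that $k\ge k_0$, and that $D(b)\le\varepsilon k^2$. Then $b-c_{\rm opt}=\tilde w+\tilde e$, where both parts are supported in $\Lambda\cup\operatorname{supp}(b)$ and*
$$\|\tilde w\|_0\le4k,\qquad\|\tilde w\|_\infty\le1,\qquad\|\tilde e\|_2^2\le\varepsilon k^2 .$$

*Proof.* Let $J$ be either $\Lambda\setminus\operatorname{supp}(b)$ or $\operatorname{supp}(b)\setminus\Lambda$, and let $j=|J|\le m$. Suppose that $j>2k$. Then $\delta_j\le\varepsilon j/2\le\frac12$, and the Gap Lemma gives
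$$D(b)\ge\sum_{i\in J}g_i\ge\frac{j(\varepsilon j-\delta_j)}2\ge\frac{\varepsilon j^2}4>\varepsilon k^2 .$$
This is a contradiction, so both sets have at most $2k$ elements.

Start from the splitting $h=w+e$ of Section 4.2. For $i\in\Lambda\setminus\operatorname{supp}(b)$, replace $w_i=-u_i$ by $-u_i/|u_i|$, and move the difference into $e_i$, which was zero. Since $(|u_i|-1)^2\le g_i$, the new vector satisfies $\|\tilde e\|_2^2\le D(b)$. □

*Proof of Theorem 6.1.* We begin with a standard estimate for the $\ell_1$ relaxation; compare [BRT09]. Let $h$ be the solution of (2.2) minus $c_{\rm opt}$. Comparing objective values gives $\|h_{\Lambda^c}\|_1\le2\|h_\Lambda\|_1$. The optimality conditions give $\|h+Ah\|_\infty\le3$.

Cut $h$ into blocks of $m$ entries in order of decreasing magnitude, and let $H$ be the Euclidean norm of the first block. The norms of all the blocks sum to at most $H+\|h\|_1/\sqrt m\le4H$. Restricting $h+Ah$ to the first block, we find that $H\le3\sqrt m+4\delta_{2m}H$. Thus $H\le4\sqrt m$ and $\|h\|_2\le16\sqrt m$.

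Truncation to the $m$ largest entries at most doubles this error. By (4.1), the initial vector satisfies
$$D(b)\le\big(\|b-c_{\rm opt}\|_2+\sqrt m\big)^2\le1089\,m. \tag{6.1}$$

Next, let $b$ be an iterate and $b'$ its successor, with errors $h$ and $h'$. The vector $b'$ minimizes $\|c-v(b)\|_2^2+\|c\|_0$ over $m$-sparse $c$, and $v(b)=u-Ah$. Comparing $b'$ with $c_{\rm opt}$ and using (4.1), we obtain
$$D(b')\le2|h'^*Ah|.$$
Define $k$ by $\varepsilon k^2=\max\{D(b),D(b'),\varepsilon k_0^2\}$, and split both errors by Lemma 6.2. The two vectors $\tilde w$ occupy at most $8k$ coordinates together, and all four vectors occupy at most $3m$. Hence
$$|h'^*Ah|\le\nu\sqrt{8k}\cdot4k+2\nu\sqrt{3m}\cdot\sqrt{4k}\cdot\sqrt\varepsilon\,k+\tfrac1{16}\varepsilon k^2\le18.3\,\nu k^{3/2}+\tfrac1{16}\varepsilon k^2 .$$
Since $\nu\le\varepsilon\sqrt k/100$, the right-hand side is at most $\varepsilon k^2/4$. It follows that
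$$D(b')\le\tfrac12\max\{D(b),\varepsilon k_0^2\}.$$

Now $\varepsilon k_0^2=\frac{300}{81}\eta^{3/2}\nu^{-1/2}\ge3.7\,\eta^2$. In view of (6.1), the last iterate satisfies $D(b)\le\varepsilon k_0^2$. Lemma 6.2 then gives
$$\|h\|_1\le4k_0+\sqrt{2m\varepsilon}\,k_0\le(4+\sqrt2)k_0,$$
and so
$$\|v(b)-u\|_\infty\le\delta_2\|h\|_1\le\sqrt2\,(4+\sqrt2)\,\eta/9<\eta .$$
All three conclusions follow because $u=c_{\rm opt}$ on $\Lambda$ and $|u_i|\le1$ elsewhere. □

## 7. Are the Exceptions Necessary?

We now prove Theorem C. Every positive definite matrix with unit diagonal is the Gram matrix of a dictionary, and the correlations $\Phi^*s$ may then be prescribed freely.

### 7.1. Ties

**Proposition 7.1.** *Whenever $(2m-1)\mu<1$, there are a dictionary of coherence $\mu$ and a signal for which (2.1) has two $m$-sparse solutions throughout an interval of logarithmic measure $\frac12\log\frac{1+\theta}{1-\theta}\ge\beta/2$.*

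*Proof.* Take $2m$ atoms with Gram matrix $G=(1+\mu)I-\mu\mathbf 1\mathbf 1^*$. Let $s=\Phi t$, where $t$ equals $1$ on half the atoms and $-1$ on the rest. With $\kappa=(1-(2m-1)\mu)/\mu$, we have $G^{-1}=(I+\kappa^{-1}\mathbf 1\mathbf 1^*)/(1+\mu)$.

Omit a set $J$ with $a$ atoms from the first half and $b$ from the second. The least squared error is
$$t_J^*\big((G^{-1})_{JJ}\big)^{-1}t_J=(1+\mu)\Big[a+b-\frac{(a-b)^2}{a+b+\kappa}\Big].$$
After adding $\tau^2(2m-a-b)$, we have a concave function of $(a,b)\in[0,m]^2$. It is minimized at a corner.

Put $y=\tau^2/(1+\mu)$. Divided by $m(1+\mu)$, the corner values are $2y$, then $1-\theta+y$ twice, and $2$. Each half is therefore an optimal support when $1-\theta\le y\le1+\theta$. □

This example also explains why Theorem A is stated in terms of coherence, although [Tro04] permits a weaker hypothesis on cumulative coherence. Take orthogonal copies of the two-atom example at different scales. The cumulative coherence remains $\mu$, but ties occur on a set of arbitrarily large measure.

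### 7.2. Hardness

We use the following consequence of [AS98]. Given a graph on $N$ vertices and an even $m$ with $4\le m\le N$, it is NP-hard to distinguish independence number at least $m$ from independence number below $m/2$.

**Proposition 7.2.** *Fix a rational $a\in(0,\frac13]$, and let $\mu=a/m$. There are instances, specified by rational Gram matrices and correlations, with an explicit interval of admissible thresholds of logarithmic measure at least $a/10$. It is NP-hard to solve (2.1) at even one threshold of the solver's choice in this interval.*

*Proof.* Let $W$ be the adjacency matrix of the graph. Put $\kappa=\mu/2$ and $\zeta=\kappa/(100N^3)$. Take
$$G=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^*+\zeta W,\qquad\Phi^*s=\mathbf 1 .$$
Up to a constant, a support $S$ costs $\tau^2|S|-\mathbf 1^*G_{SS}^{-1}\mathbf 1$. If $S$ has $j$ vertices and $q$ edges, the resolvent identity shows that this cost is
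$$\sum_{l=1}^j(\tau^2-t_l^2)+\frac{2\zeta q}{(1+(j-1)\kappa)^2}-\rho_S,\qquad t_l^2=\frac{1-\kappa}{(1+(l-1)\kappa)(1+(l-2)\kappa)},$$
where $0\le\rho_S\le2\zeta^2N^3\le\zeta$. The last two terms of the cost together have magnitude below $\kappa/2$. Moreover, $t_l^2-t_{l+1}^2\ge\kappa$ for $l\le m$.

For $\tau\in[t_m,t_{m/2+1}]$, every optimal support therefore has between $m/2$ and $m$ vertices. At these sizes each edge costs more than $\zeta$, so an optimal support has the fewest edges among sets of its size. It is independent in the first case of the gap problem, and it is not independent in the second.

Finally, $\log(t_{m/2+1}/t_m)\ge(m/2-1)\kappa/(1+m\kappa)\ge a/10$. □

### 7.3. The $\ell_1$ Relaxation Is Not Enough

**Proposition 7.3.** *Let $m=4q$ and $m\mu\le\frac13$. There are a signal and a dictionary of $m$ atoms with coherence $\mu$ such that, on a set of thresholds of logarithmic measure at least $m^2\mu/16$, no choice of $\gamma$ in (2.2) produces an optimal support.*

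*Proof.* Take orthonormal vectors $o_1,\dots,o_{2q}$, $f_1,\dots,f_q$, $f_1',\dots,f_q'$. The atoms are the $o_j$, the $f_i$, and
$$\psi_i=\mu\sum_jo_j+\sqrt{1-2q\mu^2}\,f_i' .$$
Put $\kappa=\sqrt{1-2q\mu}$ and $s=H\sum_jo_j+\sum_i\kappa^i(f_i+\kappa f_i')$, where $H$ is large.

Let $\kappa^{i+1}<\tau<\kappa^i$ with $1\le i\le q$. Every solution of (2.1) uses all the $o_j$. After projecting them out, the problem is orthogonal. So each solution uses $f_i$ and omits $\psi_i$.

If (2.2) uses $f_i$, then $\gamma<\kappa^i$. For large $H$, its coefficients on the $o_j$ are then positive, and its residual has inner product $\gamma$ with each $o_j$. If it also omitted $\psi_i$, the inner product of the residual with $\psi_i$ would be at least $2q\mu\gamma+\kappa^{i+2}>\gamma$. This violates the optimality conditions.

These thresholds have logarithmic measure $q\log(1/\kappa)\ge q^2\mu$. □

### 7.4. The Exponent $3/2$

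**Proposition 7.4.** *Let $\nu\le\frac1{100}$ and $m\ge65/\nu$. There are a signal and a dictionary of at most $m$ atoms, with $\delta_j\le\nu\sqrt j$ for all $j$, that have the following property. On a set of thresholds of logarithmic measure at least $m\nu^{3/2}/100$, two solutions of (2.1) differ by at least $8\tau$ in some coordinate.*

No vector lies within $3\tau$ of both solutions.

*Proof.* Put $\kappa=\nu/2$, and choose a prime $q\in[2\kappa^{-1/2},4\kappa^{-1/2}]$. Take two copies $P,P'$ of $\mathbb F_q^2$. Join $(x,y)\in P$ to $(x',y')\in P'$ when $y+y'=xx'$. This graph is $q$-regular, and two vertices have at most one common neighbor.

Give adjacent atoms inner product $\kappa$. Add an atom, indexed by $0$, whose inner product is $\kappa$ with each atom of $P$ and $-\kappa$ with each atom of $P'$. All other pairs are orthogonal.

If $M$ is an $a\times b$ submatrix of the bipartite adjacency matrix, then $MM^*$ has row sums at most $a+b$. Hence the graph and the extra atom each contribute at most $\kappa\sqrt j$ to $\delta_j$. There are $2q^2+1\le65/\nu$ atoms, so the Gram matrix is positive definite.

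Let $s$ have inner product $0$ with the extra atom and $1$ with the others. Write $T=\sum_Pc_i-\sum_{P'}c_i$ and $\phi(t)=|t|^2-2\operatorname{Re}t+\tau^2\mathbb 1_{t\ne0}$. Then
$$Q_\tau(c)-\|s\|_2^2=B(c)+|c_0|^2+2\kappa\operatorname{Re}(\bar c_0T)+\tau^2\mathbb 1_{c_0\ne0},$$
where
$$B(c)=\frac1q\sum_{\text{edges }ij}\big[\phi(c_i)+\phi(c_j)+2\kappa q\operatorname{Re}(\bar c_ic_j)\big].$$
With zero, one or two nonzero arguments, the least values of the bracket are $0$, $\tau^2-1$ and $2\tau^2-2/(1+\kappa q)$. So the indicator of $P$ minimizes $B$ whenever
$$\frac{1-\kappa q}{1+\kappa q}\le\tau^2\le1 .$$
This window has logarithmic measure at least $\kappa q\ge\sqrt{2\nu}$.

In the window, the indicator of $P$ together with $c_0=-\kappa q^2$ attains the value $\min B-\kappa^2q^4+\tau^2<\min B$. Hence every solution has $c_0=-\kappa T\ne0$, and its value is at least $\min B-|c_0|^2+\tau^2$. It follows that $|c_0|\ge\kappa q^2\ge4\tau$. Exchanging $P$ with $P'$ and negating $c_0$ gives a second solution.

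Finally, take $\lfloor m\nu/65\rfloor\ge m\nu/130$ orthogonal copies, with signals scaled so that their windows are disjoint. □

## 8. Horizons

In the range $(2m-1)\mu<1$, convex programming solves subset selection exactly outside a set of thresholds whose worst-case size is now known up to a constant factor. We have not optimized the constants, and the program (2.4) is far more expensive than (2.2). It would be useful to find the cheapest relaxation with the same property.

The examples of Section 7 are designed dictionaries. They do not decide whether the exponent $3/4$ is optimal for random ones. We also do not know whether a single convex program achieves Theorem B, or what the right analogue of Theorem A is for approximation under an error constraint.
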